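# A Short Proof that WoLF Gradient Dynamics Converge in Two-Player, Two-Action Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players who learn by gradient ascent may circle an equilibrium forever. Bowling and Veloso (2001) showed that the WoLF ("Win or Learn Fast") rule for switching between a slow and a fast learning rate prevents this. In every two-player, two-action, general-sum game, with infinitesimal steps, the strategies converge to a Nash equilibrium. Their proof follows piecewise elliptical trajectories and depends on where the strategy space lies in the phase plane. We give a short, self-contained proof of the full theorem that needs none of this geometry. In one class of games each strategy is eventually monotone. In all remaining games the two learning rates supply two nonincreasing quadratic functions, and together these force convergence. The same argument proves the extension to players with different learning rates, which the 2001 paper states without proof.

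## 1. Introduction

An agent that learns alongside other learners faces a moving target, and simple learning rules can then fail to settle. Singh, Kearns, and Mansour (2000) studied this problem for gradient ascent with infinitesimal steps in two-player, two-action games. They found that average payoffs approach those of a Nash equilibrium, while the strategies may cycle.

Bowling and Veloso (2001; see also 2002) obtained convergence of the strategies in the same setting. Their algorithm, WoLF-IGA, uses a small learning rate when a player is doing better than its equilibrium strategy would, and a large rate otherwise. Their proof extends the geometric case analysis of Singh and colleagues, and we know of no simpler earlier proof.

Later work has modified the algorithm. Banerjee and Peng (2002) proposed a convergent variant of WoLF-IGA and gave the variable rate a control-theoretic interpretation. Song, Wang, and Zhang (2019) analyzed a learner that predicts its opponent's next strategy. Their treatment of games with rotating dynamics is the closest in method to ours: they rescale the game and control the squared distance to an equilibrium. Both devices are classical. See Hofbauer and Sigmund (1998) for rescaled zero-sum games, and Arrow, Hurwicz, and Uzawa (1958) for the distance to a saddle point as a Lyapunov function.

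In this paper we reprove the theorem for the original algorithm. The main observation is that, in a rescaled zero-sum game, WoLF makes a weighted squared distance to equilibrium nonincreasing for *a whole interval of weights*. Two choices of weight give two convergent quantities, and solving two linear equations shows that each player's own distance converges. We never have to locate the limit or show that a distance strictly decreases.

Sections 2 and 3 define the dynamics and describe the earlier analysis. Section 4 contains the entire proof, and Section 5 compares it with the original.

## 2. Gradient Ascent

We first fix notation, keeping that of the earlier papers where possible.

### 2.1 Two-Action Matrix Games

The row and column players have $2\times2$ payoff matrices $(r_{ij})$ and $(c_{ij})$. They choose their first actions with probabilities $\alpha,\beta\in[0,1]$, and receive expected payoffs $V_r(\alpha,\beta)$ and $V_c(\alpha,\beta)$. Each payoff is affine in the player's own strategy, with slope

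$$
p(\beta)=\frac{\partial V_r}{\partial\alpha}=u\beta+r_{12}-r_{22},
\qquad
q(\alpha)=\frac{\partial V_c}{\partial\beta}=u'\alpha+c_{21}-c_{22},
\tag{1}
$$

where

$$
u=r_{11}-r_{12}-r_{21}+r_{22},\qquad u'=c_{11}-c_{12}-c_{21}+c_{22}.
$$

A strategy pair is a Nash equilibrium if each strategy is a best response to the other.

### 2.2 The Dynamics

Each player follows its slope at a positive learning rate, $\ell^r(t)$ or $\ell^c(t)$, and any motion out of the unit square is projected away. Call the row player *blocked* if $\alpha=0$ and $p<0$, or if $\alpha=1$ and $p>0$. Define this for the column player in the same way, using $\beta$ and $q$. With infinitesimal steps the dynamics are

$$
\dot\alpha=a\,p,\qquad \dot\beta=b\,q.
\tag{2}
$$

Here $a=0$ when the row player is blocked and $a=\ell^r(t)$ otherwise. Likewise, $b$ is $0$ or $\ell^c(t)$.

The right-hand side can be discontinuous. A *trajectory* is therefore any locally absolutely continuous path $(\alpha,\beta):[0,\infty)\to[0,1]^2$ that satisfies (2) for almost every $t$. This includes the piecewise smooth paths of the earlier papers. Statements about time derivatives are meant almost everywhere, which is enough to deduce monotonicity for absolutely continuous functions.

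### 2.3 The Earlier Analysis

When both rates equal one, (2) is Infinitesimal Gradient Ascent (IGA). Singh and colleagues separate the cases $uu'=0$, $uu'>0$, and $uu'<0$. In these cases the matrix of the unconstrained system is singular, has nonzero real eigenvalues, or has imaginary eigenvalues, respectively. The last two cases are subdivided by the position of the unit square relative to the *center*, the point where $p=q=0$. IGA can cycle when $uu'<0$ and the center is interior.

Bowling and Veloso retain this classification. In the cycling case they show that their rule joins arcs of different ellipses into an inward spiral.

## 3. The WoLF Learning Rate

Each player selects a Nash equilibrium, and the selections may differ. Let $\alpha^e$ be the row player's strategy in the equilibrium it selects, and let $\beta^e$ be the column player's strategy in the equilibrium it selects. The players' current gains over these strategies are

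$$
\begin{aligned}
G_r&=V_r(\alpha,\beta)-V_r(\alpha^e,\beta)=(\alpha-\alpha^e)\,p,\\
G_c&=V_c(\alpha,\beta)-V_c(\alpha,\beta^e)=(\beta-\beta^e)\,q.
\end{aligned}
\tag{3}
$$

A player is *winning* when its gain is positive. WoLF-IGA is the system (2) with

$$
\ell^r=\begin{cases}\ell_{\min}&\text{if }G_r>0,\\ \ell_{\max}&\text{otherwise,}\end{cases}
\qquad
\ell^c=\begin{cases}\ell_{\min}&\text{if }G_c>0,\\ \ell_{\max}&\text{otherwise.}\end{cases}
$$

## 4. Analysis of WoLF-IGA

Our goal is Theorem 2 of Bowling and Veloso (2001).

**Theorem 1.** *Let $0<\ell_{\min}<\ell_{\max}$. In any two-player, two-action, general-sum game, and for any equilibria selected by the players, every trajectory of WoLF-IGA converges to a Nash equilibrium.*

The expected payoffs then converge too, by continuity. As in both earlier analyses, we first check that it suffices to prove that a limit exists.

**Lemma 1.** *The limit of a convergent trajectory is a Nash equilibrium.*

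**Proof.** Let the limit be $(\bar\alpha,\bar\beta)$, and suppose $\bar\alpha$ is not a best response to $\bar\beta$. Then either $p(\bar\beta)>0$ and $\bar\alpha<1$, or $p(\bar\beta)<0$ and $\bar\alpha>0$. In the first case, for all large $t$ the row player is not blocked and $\dot\alpha\ge\ell_{\min}\,p(\bar\beta)/2>0$. This is impossible because $\alpha$ is bounded. The second case and the column player are symmetric. ∎

We prove convergence in two cases.

### 4.1 Games with $uu'\ge0$

Here we use only that $a,b\ge0$. The conclusion is familiar for smooth cooperative or competitive systems in the plane (see Hofbauer & Sigmund, 1998). A direct calculation gives it for the discontinuous system (2).

**Lemma 2.** *If $uu'\ge0$, then along every trajectory $\alpha$ and $\beta$ are eventually monotone, and hence converge.*

**Proof.** By (1) and (2), $\dot p=ubq$ and $\dot q=u'ap$. Therefore

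$$
\frac{d}{dt}(pq)=ub\,q^2+u'a\,p^2,
\qquad
\frac{d}{dt}(p^2)=2ub\,pq.
$$

The constants $u,u'$ are both nonnegative or both nonpositive, so the first identity shows that $pq$ is monotone. Thus $pq$ is eventually nonnegative or eventually nonpositive. The second identity then shows that $p^2$ is eventually monotone, so it is eventually zero or eventually positive. By continuity, $p$ eventually has constant sign. Hence $\alpha$ is eventually monotone, since $\dot\alpha=ap$. The argument for $\beta$ is symmetric. ∎

### 4.2 Games with $uu'<0$

We need one fact about the game and one about the learning rule. The first is the standard saddle-point inequality for a rescaled zero-sum game.

**Lemma 3.** *If $uu'<0$, then $G_r/|u|+G_c/|u'|\le0$ throughout the unit square.*

**Proof.** Define

$$
W(\alpha,\beta)=\frac{\alpha\,p(\beta)}{|u|}-\frac{\beta\,q(0)}{|u'|}.
$$

This function is affine in $\alpha$ with slope $p(\beta)/|u|$. Since $u/|u|=-u'/|u'|$, it is affine in $\beta$ with slope $-q(\alpha)/|u'|$. So the row player's best responses maximize $W$, the column player's best responses minimize $W$, and by (3),

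$$
\frac{G_r}{|u|}+\frac{G_c}{|u'|}=W(\alpha,\beta^e)-W(\alpha^e,\beta).
$$

Write the two selected equilibria as $(\alpha^e,\beta^\circ)$ and $(\alpha^\circ,\beta^e)$. Their four best-response conditions give

$$
W(\alpha,\beta^e)\le W(\alpha^\circ,\beta^e)\le W(\alpha^\circ,\beta^\circ)\le W(\alpha^e,\beta^\circ)\le W(\alpha^e,\beta).\qquad∎
$$

The next lemma is the only place where the switching rule enters. It builds on Bowling and Veloso's observation, made for an interior center in their Lemma 7, that winning corresponds to moving away from equilibrium. Written as an inequality, the observation holds in every game and also on the boundary.

**Lemma 4.** *Along every trajectory, for all $k,m\in[\ell_{\min},\ell_{\max}]$,*

$$
(\alpha-\alpha^e)\,\dot\alpha\le k\,G_r,
\qquad
(\beta-\beta^e)\,\dot\beta\le m\,G_c.
$$

**Proof.** By (2) and (3), the first claim is $aG_r\le kG_r$, which is trivial if $G_r=0$. If $G_r>0$, then $a\le\ell_{\min}\le k$. If $G_r<0$, then $p$ points from $\alpha$ toward $\alpha^e\in[0,1]$, so the player is not blocked and $a=\ell_{\max}\ge k$. The claim follows in each case, and the second claim is symmetric. ∎

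**Lemma 5.** *If $uu'<0$ and $0<\ell_{\min}<\ell_{\max}$, then every trajectory converges.*

**Proof.** Put

$$
D_r=\frac{(\alpha-\alpha^e)^2}{2|u|},
\qquad
D_c=\frac{(\beta-\beta^e)^2}{2|u'|}.
$$

For any constants $k,m\in[\ell_{\min},\ell_{\max}]$, Lemmas 4 and 3 give

$$
\frac{d}{dt}\bigl(mD_r+kD_c\bigr)\le km\left(\frac{G_r}{|u|}+\frac{G_c}{|u'|}\right)\le0.
\tag{4}
$$

In particular, both

$$
\ell_{\max}D_r+\ell_{\min}D_c
\qquad\text{and}\qquad
\ell_{\min}D_r+\ell_{\max}D_c
\tag{5}
$$

are nonnegative and nonincreasing, so both converge. Since $\ell_{\max}^2-\ell_{\min}^2\ne0$, each of $D_r$ and $D_c$ is a fixed linear combination of these two functions, and so converges as well.

Thus $|\alpha-\alpha^e|$ has a limit. If the limit is zero, then $\alpha\to\alpha^e$. If it is positive, then by continuity $\alpha-\alpha^e$ eventually has constant sign, and again $\alpha$ converges. The same holds for $\beta$. ∎

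Lemmas 2 and 5 give convergence in every game, and Lemma 1 shows that the limit is a Nash equilibrium. This proves Theorem 1.

The argument also gives Corollary 2 of Bowling and Veloso (2001), which is stated there without proof.

**Corollary 1.** *Theorem 1 remains true when each player $i\in\{r,c\}$ has its own rates $0<\ell^i_{\min}\le\ell^i_{\max}$, provided that*

$$
\ell^r_{\min}\,\ell^c_{\min}<\ell^r_{\max}\,\ell^c_{\max}.
$$

*In particular, it holds when one player uses WoLF-IGA with distinct rates and the other uses IGA.*

**Proof.** Lemmas 1–4 and inequality (4) hold by the same proofs, with $k\in[\ell^r_{\min},\ell^r_{\max}]$ and $m\in[\ell^c_{\min},\ell^c_{\max}]$. In place of (5), use

$$
\ell^c_{\max}D_r+\ell^r_{\min}D_c
\qquad\text{and}\qquad
\ell^c_{\min}D_r+\ell^r_{\max}D_c.
$$

The determinant of their coefficients is $\ell^r_{\max}\ell^c_{\max}-\ell^r_{\min}\ell^c_{\min}\neq0$, so the proof of Lemma 5 finishes as before. ∎

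## 5. Discussion

We comment on what the proof avoids and on what it says about the WoLF rule.

### 5.1 What Became Simpler?

The original proof uses nine lemmas and three eigenvalue cases, with further subcases for the position of the center. Parts of its Lemmas 2, 4, and 5 are referred to Singh and colleagues. Its final subcase takes the elliptical orbits from the theory of linear systems, computes the contraction over a revolution near the center, and then argues that trajectories meeting the boundary eventually reach that region.

The proof above divides games only by whether $uu'<0$, and imports nothing beyond basic calculus. It has no center, quadrants, eigenvalues, or explicit orbits. Degenerate games, including those with a continuum of equilibria, need no separate treatment. The effect of the boundary on (4) is settled by one remark in Lemma 4: a player whose gradient points toward its equilibrium strategy cannot be blocked.

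The geometric proof does give a finer picture, including the contraction factor per revolution near an interior center. That information is not needed for the theorem.

### 5.2 Why Two Rates?

If $\ell_{\min}=\ell_{\max}$, the two functions in (5) coincide. Convergence of this one function only says that the trajectory approaches an ellipse, and IGA can circulate on that ellipse. With distinct rates the trajectory must approach two concentric ellipses of different shapes. These meet in at most four points, which leaves no room for a cycle.

The proof also shows that the convention for ties is immaterial. When a player's gain is zero, both sides of its inequality in Lemma 4 vanish, so it may use any rate in $[\ell_{\min},\ell_{\max}]$.

## 6. Conclusion

We have given an elementary proof of Bowling and Veloso's theorem that WoLF-IGA, with $0<\ell_{\min}<\ell_{\max}$, converges to a Nash equilibrium in all two-player, two-action games. When $uu'\ge0$, the product of the players' gradients is monotone, and this makes the strategies eventually monotone. When $uu'<0$, two independent weighted squared distances are nonincreasing, and this makes the strategies converge. The condition for players with unequal rates is exactly the condition that these two distances remain independent.
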